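# The Price of the Hessian in TRSVR: Tight Complexity Bounds on Convex Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

TRSVR combines SVRG with a trust-region step and retains the nonconvex complexity bound of SVRG for any bounded Hessian approximation. We show that it does not retain the strongly convex one. Consider $N$ convex $L$-smooth components whose average has condition number $\kappa$, Hessian approximations of norm at most $L$, and optimally tuned constant parameters. On quadratics, the worst-case number of gradients needed to halve the expected optimality gap is
$$\Theta\big(N+\kappa\min\{N^{1/m},\kappa^{1/(m-1)}\}\big).$$
Here $m=3$ if the approximation may depend on the current gradient estimate. With exactly solved subproblems, $m=4$ if it is conditionally independent of that estimate, and $m=5$ if it is frozen during each inner loop. The first bound extends to all smooth convex components, and the second does so up to logarithmic factors. On that larger class, with exact solves, the true mini-batch Hessian attains the worst case for $m=3$, and the true full Hessian attains it for $m=4$, again up to logarithms. For $N=\kappa$, the three costs are $N^{4/3}$, $N^{5/4}$ and $N^{6/5}$, whereas SVRG needs $O(N)$.

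## 1 Introduction

We study the finite-sum problem
$$\min_{x\in\mathbb R^n} f(x):=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$
where each $f_i$ has an $L$-Lipschitz gradient. SVRG has two well-known guarantees for (1). Without convexity, it reaches $\mathbb E\|\nabla f\|^2\le\epsilon$ with $O(N+N^{2/3}/\epsilon)$ component gradients (Reddi et al., 2016). If the $f_i$ are convex and $f$ is $\mu$-strongly convex, it reaches relative accuracy $\epsilon$ with $O((N+\kappa)\log(1/\epsilon))$ gradients, where $\kappa=L/\mu$ (Johnson and Zhang, 2013).

Fang, Zheng and Lavaei (2026) replace the SVRG step by a trust-region step whose radius is proportional to the norm of the gradient estimate. They show that the resulting method, TRSVR, keeps the first guarantee. Their theorem allows any bounded Hessian approximation, including one correlated with the gradient estimate, and its bound is the same with or without this correlation. They also test TRSVR on an ill-conditioned strongly convex problem, but give no convex theory. This leaves a question:

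> *How far does convexity improve the guarantee of TRSVR, and does correlation between the Hessian and the gradient estimate then have a price?*

We answer both parts for constant parameters and Hessian approximations of norm at most $L$. The table gives the worst-case cost of halving the expected optimality gap.

| Hessian approximation | Step | Cost on quadratics | On smooth convex sums |
|---|---|---|---|
| gradient-dependent | Cauchy decrease, or exact | $\Theta(N+\min\{N^{1/3}\kappa,\ \kappa^{3/2}\})$ | the same |
| conditionally independent | exact | $\Theta(N+\min\{N^{1/4}\kappa,\ \kappa^{4/3}\})$ | the same up to logarithms |
| frozen in each inner loop | exact | $\Theta(N+\min\{N^{1/5}\kappa,\ \kappa^{5/4}\})$ | at least as large |

Our contributions are as follows.

1. We prove the lower bounds for every radius-control parameter, batch size and inner-loop length. The main examples are least-squares problems in $\mathbb R^3$ with positive definite approximations of condition number at most 2. In the last row, one constant matrix suffices.

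2. We prove matching upper bounds. Restarting the nonconvex guarantee gives a cost of order $N+N^{2/3}\kappa$. We lower the exponent of $N$ to $1/3$ under the same conditions on the step, and this cannot be improved.

3. We show that true Hessians attain the first two lower bounds on smooth convex sums, when subproblems are solved exactly. Computing the Hessian on the gradient's own mini-batch is therefore polynomially worse, in the worst case, than using an independent sample.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $f^*=\min f$. The Bregman divergence of $f$ is $D(x,x')=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle$, and $D_i$ is that of $f_i$. The letters $c,C$ denote positive absolute constants that may change from line to line. Constants in $O(\cdot)$ are absolute in all proofs.

## 2 Related Work

**Stochastic second-order optimization methods.** The closest work is Fang et al. (2026), with its precursor Zheng (2024). It builds on the fully stochastic trust-region method of Curtis and Shi (2022). The line-search method of Berahas et al. (2023) requires the conditional independence that TRSVR dispenses with. Tatzel et al. (2024) study biases that arise when directions and curvatures come from the same mini-batch.

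**Variance reduction techniques.** Moritz et al. (2016) and Gower et al. (2016) prove linear convergence of SVRG with changing quasi-Newton matrices. Liu et al. (2019) use a fixed preconditioner, and Garg et al. (2024) freeze a Hessian estimate during each inner loop. These works give upper bounds. For an update that is linear in the gradient estimate, a fixed matrix is only a change of norm. A trust-region step is nonlinear in the estimate, and this causes our third lower bound.

**Lower bounds.** Oracle lower bounds are known for convex finite sums (Woodworth and Srebro, 2016), also with Hessian access (Arjevani and Shamir, 2017), and for nonconvex and Polyak–Łojasiewicz sums (Peng et al., 2026). They apply to SVRG as well, so they cannot separate it from TRSVR. We know of no earlier bound that does.

Our proofs borrow suffix averaging from Shamir and Zhang (2013), perturbed Lyapunov functions from stochastic approximation (Kushner and Yin, 2003), and exponential drift arguments in the style of Hajek (1982). Prescribing derivatives at the iterates is a device familiar from Cartis et al. (2010).

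## 3 Algorithm Design

We recall the method of Fang et al. (2026).

**Algorithm 1 (TRSVR).** The inputs are $x_{0,0}$, a radius-control parameter $\alpha>0$, a batch size $1\le b\le N$ and an inner-loop length $S$. For $k=0,1,\dots$:

1. Compute $\nabla f(x_{k,0})$ at the reference iterate $x_{k,0}$.
2. For $s=0,\dots,S-1$, draw a mini-batch $I_{k,s}$ and form
$$v_{k,s}=\frac1b\sum_{i\in I_{k,s}}\big(\nabla f_i(x_{k,s})-\nabla f_i(x_{k,0})\big)+\nabla f(x_{k,0}).$$
Choose a symmetric matrix $H_{k,s}$ and set $x_{k,s+1}=x_{k,s}+d_{k,s}$, where $d_{k,s}$ exactly or approximately solves
$$\min_d\ Q(d):=v_{k,s}^Td+\tfrac12d^TH_{k,s}d\quad\text{s.t.}\quad\|d\|\le\alpha\|v_{k,s}\|.\tag{2}$$
3. Set $x_{k+1,0}=x_{k,S}$.

**Definition 3.1.** We distinguish three nested classes of runs, indexed by the exponent they will produce.

- *Class 3 (gradient-dependent).* $H_{k,s}$ may depend on the past and on $I_{k,s}$. The step is feasible and decreases $Q$ at least as much as the Cauchy point. This is the setting of Fang et al. (2026).
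- *Class 4 (independent).* Given the past, $H_{k,s}$ is independent of $I_{k,s}$, and (2) is solved exactly.
- *Class 5 (frozen).* $H_{k,s}=H_k$ is chosen before the inner loop, and (2) is solved exactly.

The next lemma measures how far the step is from the SVRG step $-\alpha v$.

**Lemma 3.2 (Step Expansion).** *Let $v\ne0$, $h=\|H\|$ and $\alpha h\le1/4$.*

*(a) Every feasible step with Cauchy decrease satisfies $\|d+\alpha v\|\le2\alpha^2h\|v\|$.*

*(b) The exact solution is unique and has norm $\alpha\|v\|$. For some $|\rho|\le h$,*
$$(I+\alpha H)d=-\alpha v+\alpha\rho d,\tag{3}$$
$$d=-\alpha v+\alpha^2(H-\rho I)v+O(\alpha^3h^2\|v\|),\qquad \rho=\frac{v^THv}{\|v\|^2}+O(\alpha h^2).\tag{4}$$

When $v=0$, the step is zero and we put $\rho=0$.

## 4 Algorithm Analysis

**Assumption 4.1.** Each $f_i$ is convex with an $L$-Lipschitz gradient, $f$ is $\mu$-strongly convex, and $\|H_{k,s}\|\le L$.

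**Assumption 4.2.** Each mini-batch consists of $b$ independent uniform indices, drawn independently of the past.

Let $\mathsf{Conv}$ be the set of problems satisfying Assumption 4.1, in any dimension. Let $\mathsf{Quad}$ be the subset with quadratic components.

**Definition 4.3.** The complexity $\mathcal C_m(\mathsf F)$ is the least value of $K(N+bS)$ over all $(\alpha,b,S,K)$ such that
$$\mathbb E f(x_{K,0})-f^*\le\epsilon\,(f(x_{0,0})-f^*)$$
for every problem in $\mathsf F$, every starting point and every run of class $m$. The parameters may depend on $N,L,\mu,\epsilon$. Work on Hessians and subproblems is not charged.

### 4.1 Main theorems

Put $\tau_m=\min\{N^{1/m},\kappa^{1/(m-1)}\}$.

**Theorem 4.4 (Tight Complexity).** *Under Assumptions 4.1 and 4.2, let $N\ge2$, $\kappa\ge8$, $0<\epsilon\le1/2$ and $m\in\{3,4,5\}$.*

*(a) $\mathcal C_m(\mathsf{Quad})\ge c\,\big(N+\kappa\tau_m\log(1/\epsilon)\big)$. This holds for $m=3$ even if all subproblems are solved exactly.*

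*(b) $\mathcal C_m(\mathsf{Quad})\le C\,(N+\kappa\tau_m)\log(1/\epsilon)$. For $m=3$, the same bound holds for $\mathcal C_3(\mathsf{Conv})$.*

*(c) $\mathcal C_4(\mathsf{Conv})\le C\,(N+\kappa\tau_4\log\kappa)\log(\kappa/\epsilon)$.*

Parts (a) and (b) match for fixed $\epsilon$. They match for every $\epsilon$ when $N\le\kappa^{m/(m-1)}$. Part (b) is attained with $b=1$, $\alpha=\Theta(1/(L\tau_m))$ and $S=\Theta(\tau_m^m)$.

On non-quadratic problems, the lower bounds do not need an adversarial approximation.

**Theorem 4.5 (True Hessians).** *In the setting of Theorem 4.4, suppose (2) is solved exactly, and take the worst case over problems in $\mathsf{Conv}$ with $C^\infty$ components.*

*(a) With $H_{k,s}=\frac1b\sum_{i\in I_{k,s}}\nabla^2f_i(x_{k,s})$, the complexity is at least $c(N+\kappa\tau_3\log(1/\epsilon))$.*

*(b) With $H_{k,s}=\nabla^2f(x_{k,s})$, or an average of component Hessians over an independent sample, it is at least $c(N+\kappa\tau_4\log(1/\epsilon))$.*

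These methods belong to classes 3 and 4, so Theorem 4.4(b) and (c) give the corresponding upper bounds.

### 4.2 Analysis outline

The lower bounds rest on a divergence result.

**Theorem 4.6 (Divergence).** *Let $m\in\{3,4,5\}$, $N\ge2$, $1\le b\le N$ and $0<\alpha L\le4$. If $m=5$, assume $b\le N/4$. Under Assumption 4.2, there exist*

- *a least-squares problem on $\mathbb R^3$ with $L$-smooth components and strong convexity constant $\mu_0\ge cL(\alpha L/b)^{m-1}$, together with a starting point, and*
- *a class-$m$ rule with exact solves and $\frac L{12}I\preceq H_{k,s}\preceq\frac L6I$, constant when $m=5$,*

*such that the following holds. If $\alpha\mu_0S\ge17$, then for every $K$,*
$$\mathbb P\big[f(x_{K,0})-f^*\ge4^K(f(x_{0,0})-f^*)\big]\ge\big(1-e^{-8/(\alpha L)}\big)^K\ge(3/4)^K.$$

We describe the mechanism informally for $L=b=1$. Suppose the iterate has moved a distance $r$ from the reference along a direction of small curvature $\lambda$. The restoring force changes by $\lambda r$. The noise in $v$ can be much larger, of order $\sqrt\lambda\,r$, and can point in a direction of large curvature. SVRG averages this noise away. A trust-region step can turn a fraction of it into a systematic force.

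- A gradient-dependent $H$ acts on the noise directly through the term $\alpha^2Hv$ in (4). The fraction is $\alpha$.
- An independent $H$ acts on the fluctuation that past noise left in the iterate. This fluctuation is smaller by $\sqrt\alpha$, so the fraction is $\alpha^{3/2}$.
- A frozen $H$ is absorbed into the norm by (3). However, $\rho$ still depends on $v$, and skewed noise produces a third-order bias. The fraction is $\alpha^2$.

The force wins when $\lambda$ is below a constant times $\alpha^{m-1}$. An inner loop much longer than $\alpha^{-m}$ then overshoots the minimizer. Shorter loops spend too much on full gradients, and balancing the two costs gives $\tau_m$. Appendix B shows that no larger force is possible in the cases covered by Theorem 4.4(b).

## 5 Discussion and Future Work

The loss comes from solving (2) accurately. If $\alpha\|H\|\le1$, the first Steihaug conjugate gradient step reaches the boundary and returns $-\alpha v$. In that range, the solver used in the experiments of Fang et al. (2026) reproduces SVRG, and our lower bounds do not apply to it. The polynomial gaps are not caused by taking the last iterate as the next reference (Remark B.4).

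All our bounds are worst-case, and the constants are not optimized. The hard problems depend on the algorithm's parameters, and in Theorem 4.5 also on the horizon $K$. We do not treat parameters that vary during the run. For frozen matrices on non-quadratic problems, we only locate the complexity between the bounds for $m=5$ and $m=4$.

## 6 Conclusion

On strongly convex quadratic sums, with constant parameters and exact solves, gradient-dependent, independent and frozen Hessian approximations give TRSVR three different worst-case complexities. For $N=\kappa$, each is polynomially larger than that of SVRG. The correlation that the nonconvex bound does not detect raises the exponent of $N$ from $1/4$ to $1/3$.

## Appendix A: Useful lemmas

Multiplying all $f_i$ and $H_{k,s}$ by a positive number, and dividing $\alpha$ by it, leaves the iterates unchanged. **We therefore take $L=1$ throughout the appendices.** We use the standard inequalities
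$$\|\nabla f_i(x)-\nabla f_i(x')\|^2\le2D_i(x,x'),\qquad 2\mu(f(x)-f^*)\le\|\nabla f(x)\|^2\le2(f(x)-f^*).$$

**Proof of Lemma 3.2.** Since $\alpha h<1$, the Cauchy point is $-\alpha v$. Put $e=d+\alpha v$.

(a) Feasibility gives $\|e\|^2\le2\alpha v^Te$. Cauchy decrease gives
$$0\ge Q(d)-Q(-\alpha v)=v^Te+\tfrac12e^TH(d-\alpha v),$$
so $v^Te\le\alpha h\|v\|\|e\|$. The two inequalities imply the claim.

(b) An exact solution satisfies $(H+\nu I)d=-v$ for some $\nu\ge0$, with $\nu=0$ if $d$ is interior (Nocedal and Wright, 2006, Theorem 4.1). An interior solution would give $\|v\|\le\alpha h\|v\|$, which is impossible. Hence $\|d\|=\alpha\|v\|$.

Taking norms now gives $|\nu-1/\alpha|\le h$. Thus $H+\nu I\succ0$, and the solution is unique. With $\rho=1/\alpha-\nu$ we obtain (3), that is,
$$e=\alpha^2(H-\rho I)v-\alpha(H-\rho I)e.$$
By (a), the last term has norm at most $4\alpha^3h^2\|v\|$. On the boundary, $v^Te=\|e\|^2/(2\alpha)\le2\alpha^3h^2\|v\|^2$. Taking the inner product of the display with $v$ gives the expansion of $\rho$. ∎

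**Lemma A.1 (Suffix Averaging; Shamir and Zhang, 2013).** *Suppose $\frac1r\sum_{s=l-r+1}^la_s\le a_{l-r}+\delta_r$ for $1\le r\le l$. Then*
$$a_l\le\frac1l\sum_{s=1}^la_s+\sum_{r=1}^{l-1}\frac{\delta_r}{r+1}\le a_0+\delta_l+\sum_{r=1}^{l-1}\frac{\delta_r}{r+1}.$$

*Proof.* Let $\bar a_r$ be the average of the last $r$ terms. Then $(r+1)\bar a_{r+1}=r\bar a_r+a_{l-r}\ge(r+1)\bar a_r-\delta_r$. Divide by $r+1$ and sum. ∎

**Lemma A.2 (Prescribing Hessians).** *Let $f_i$ be quadratics with Hessians $A_i$, let $\mathcal P$ be a finite set, and let $G_{i,a}$ be symmetric matrices for $a\in\mathcal P$. For every $\varepsilon>0$ there are $C^\infty$ functions $\tilde f_i$ such that:*

- *on $\mathcal P$, they have the same values and gradients as $f_i$, and $\nabla^2\tilde f_i(a)=G_{i,a}$;*
- *for each $x$, there are $t\in[0,1]$ and $a\in\mathcal P$ with $\|\nabla^2\tilde f_i(x)-(1-t)A_i-tG_{i,a}\|\le\varepsilon$ for all $i$.*

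*Proof.* Fix a smooth $\varphi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,-2]$ and to 0 on $[-1,\infty)$. Put $\varphi_\delta(u)=\varphi(\delta\log\|u\|)$, with $\varphi_\delta(0)=1$. This function is smooth and supported in a ball of radius $e^{-1/\delta}$. For $\delta\le1$ it satisfies $\|u\|\|\nabla\varphi_\delta\|+\|u\|^2\|\nabla^2\varphi_\delta\|\le C\delta$. Define
$$\tilde f_i(x)=f_i(x)+\tfrac12\sum_{a\in\mathcal P}\varphi_\delta(x-a)\,(x-a)^T(G_{i,a}-A_i)(x-a).$$
For small $\delta$ the supports are disjoint, and the product rule gives both claims. ∎

## Appendix B: Proof of the upper bounds

Take $b=1$ and $\alpha\le1/4$, and assume $T:=\alpha S\ge1$. Put $\ell=\log S\ge1$. We study one inner loop, conditionally on everything chosen before it, and drop the index $k$. Write
$$y=x_0,\qquad g_s=\nabla f(x_s),\qquad F_s=\mathbb Ef(x_s),\qquad G_s=\mathbb E\|g_s\|^2.$$
We treat together class 3 on $\mathsf{Conv}$, classes 4 and 5 on $\mathsf{Quad}$, and class 4 on $\mathsf{Conv}$. Set $\chi=1$ in the last case and $\chi=0$ otherwise.

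Let $p$ minimize $f(x)+\|x-y\|^2/(2T)$. Put $q=\nabla f(p)=(y-p)/T$ and $W=f(y)-f(p)$. Convexity gives $W\ge\langle q,y-p\rangle$, and strong convexity gives $f(p)-f^*\le\|q\|^2/(2\mu)$. Hence
$$T\|q\|^2=\frac{\|y-p\|^2}{T}\le W,\qquad W\ge\frac{2\mu T}{1+2\mu T}\,(f(y)-f^*).\tag{5}$$

All errors will be bounded in terms of
$$M=\max\Big\{W,\ \max_{0\le s\le S}\mathbb ED(x_s,p),\ \max_{0\le j<l\le S}\frac{\mathbb E\|x_l-x_j\|^2}{\alpha(l-j)}\Big\}.$$
This is finite because $\|d_s\|\le\alpha\|v_s\|$. We have $\mathbb E\|x_s-p\|^2\le4TM$, so
$$|\mathbb E\langle q,x_s-p\rangle|\le2\sqrt{WM},\qquad|F_s-f(p)|\le3M.\tag{6}$$
Comparing every gradient in $v_s$ and $g_s$ with the corresponding gradient at $p$ gives
$$\mathbb E\|v_s\|^2\le CM,\qquad G_s\le CM.$$
Smoothness and Lemma 3.2(a) then give
$$F_{s+1}\le F_s-\alpha G_s+C\alpha^2M.\tag{7}$$
Summing (7) and using (6), we obtain
$$\frac1r\sum_{s=j}^{j+r-1}G_s\le C\Big(\frac1{\alpha r}+\alpha\Big)M.\tag{8}$$

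Let $P=I+\alpha H$ in class 5 and $P=I$ otherwise. Write $|x|^2=x^TPx$, so that $\frac34\|x\|^2\le|x|^2\le\frac54\|x\|^2$.

**Lemma B.1 (Window Inequality).** *Let $0\le j<l\le S$ and $r=l-j$. Suppose either $z=x_j$, or $(j,l,z)=(0,S,p)$. Then*
$$\frac1r\sum_{s=j+1}^lF_s-\mathbb Ef(z)\le\frac{\mathbb E|x_j-z|^2-\mathbb E|x_l-z|^2}{2\alpha r}+\delta_r,$$
*where $\delta_r=C\big(\alpha+\sqrt{\alpha^mr}\big)M+C\chi\,\alpha\|g_0\|\sqrt{TM}$.*

*Proof.* Fix $j\le s<l$ and note that $\mathbb E\|x_s-z\|^2\le4\alpha rM$. Since $z$ is determined by the past,
$$\mathbb E\langle v_s,x_s-z\rangle=F_s-\mathbb Ef(z)+\mathbb ED(z,x_s).$$
Expanding $|x_s+d_s-z|^2$ and using (7) gives
$$F_{s+1}-\mathbb Ef(z)\le\frac{\mathbb E|x_s-z|^2-\mathbb E|x_{s+1}-z|^2}{2\alpha}+C\alpha M+\mathcal R_s,$$
where
$$\mathcal R_s=\frac1\alpha\mathbb E\langle Pd_s+\alpha v_s,x_s-z\rangle-\mathbb ED(z,x_s).$$
It remains to bound the average of $\mathcal R_s$ over the window.

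*Class 3.* Lemma 3.2(a) and Cauchy–Schwarz give $\mathcal R_s\le C\alpha\sqrt{\alpha r}\,M$, as required.

*Classes 4 and 5.* By (4) and (3), respectively,
$$Pd_s+\alpha v_s=\begin{cases}\alpha^2H_sv_s-\alpha^2\rho_sv_s+O(\alpha^3\|v_s\|)&\text{in class 4},\\ -\alpha^2\rho_sv_s+O(\alpha^3\|v_s\|)&\text{in class 5}.\end{cases}$$
The remainder contributes at most $C\sqrt{\alpha^5r}\,M$.

In class 4, independence gives
$$\mathbb E\langle H_sv_s,x_s-z\rangle=\mathbb E\langle H_sg_s,x_s-z\rangle\le2\sqrt{G_s\,\alpha rM}.$$
By (8), this term contributes at most $C(\alpha+\sqrt{\alpha^4r})M$ on average.

The term containing $\rho_s$ contributes at most $\alpha\,\mathbb E|\langle v_s,x_s-z\rangle|$. We bound it separately for the two problem classes.

For quadratics with Hessians $A_i$ and average $A$, we have $v_s=A_i(x_s-y)+A(y-p)+q$. Write $\|u\|_A^2=u^TAu$. Cauchy–Schwarz, first for the form $A_i$ and then over $i$, gives
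$$\mathbb E_i|\langle v_s,x_s-z\rangle|\le\big(\|x_s-y\|_A+\|y-p\|_A\big)\|x_s-z\|_A+\|q\|\|x_s-z\|.$$
Since $\|\cdot-p\|_A^2=2D(\cdot,p)$, the expectation of the right side is at most $CM$.

For general convex components, use the identity
$$\langle\nabla f_i(x_s)-\nabla f_i(y),x_s-z\rangle=D_i(z,x_s)+D_i(x_s,y)-D_i(z,y).$$
Each divergence is nonnegative. By (5) and (6), both $\mathbb ED(x_s,y)$ and $\mathbb ED(z,y)$ are at most $6M+\|g_0\|\sqrt{TM}$. Therefore
$$\mathbb E|\langle v_s,x_s-z\rangle|\le\mathbb ED(z,x_s)+CM+C\|g_0\|\sqrt{TM}.$$
After multiplication by $\alpha$, the first term is absorbed by the negative term in $\mathcal R_s$. ∎

Define
$$\eta=\alpha\ell+\sqrt{\alpha^mS},\qquad\Gamma(x)=\chi\,\alpha^2\ell^2T\|\nabla f(x)\|^2,\qquad\Gamma=\Gamma(y).$$

**Lemma B.2 (One-Loop Reduction).** *There are absolute constants $\eta_0,C_1>0$ such that, if $\eta\le\eta_0$, then*
$$M\le C(W+\Gamma),\qquad F_S\le f(y)-\tfrac14W+C_1\Gamma.$$

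*Proof.* Put
$$E=\delta_S+\sum_{r<S}\frac{\delta_r}{r+1}\le C\eta M+C\sqrt{\Gamma M}.$$
Lemma B.1 with $z=x_j$ verifies the hypothesis of Lemma A.1. Hence $F_l\le f(y)+E$ for every $l$. Convexity and (6) give $F_l\ge f(p)-2\sqrt{WM}$.

It follows that $\mathbb ED(x_s,p)$ and every difference $F_j-F_s$ are at most $W+E+2\sqrt{WM}$. Applying Lemma B.1 once more gives
$$\frac{\mathbb E|x_l-x_j|^2}{2\alpha(l-j)}\le W+2E+2\sqrt{WM}.$$
Thus $M\le C(W+\sqrt{WM}+\eta M+\sqrt{\Gamma M})$. For small $\eta_0$, this proves the first claim.

Now combine the first inequality of Lemma A.1 with Lemma B.1 for $z=p$. By (5),
$$F_S\le f(p)+\frac{5\|y-p\|^2}{8T}+E\le f(y)-\tfrac38W+E.$$
The first claim and Young's inequality give $E\le W/8+C_1\Gamma$ for small $\eta_0$. ∎

**Lemma B.3 (Last Gradient).** $G_S\le C(1/T+\alpha\ell)M$.

*Proof.* For $j<l$, convexity and Lemma 3.2(a) give
$$F_j-F_l\le\mathbb E\langle g_j,x_j-x_l\rangle\le\sum_{s=j}^{l-1}\Big(\frac\alpha2(G_j+G_s)+C\alpha^2M\Big).$$
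Comparing with the sum of (7), we obtain
$$\frac1{l-j}\sum_{s=j}^{l-1}G_s\le G_j+C\alpha M.$$
Also $G_{s+1}\le G_s+C\alpha M$, because $\|g_{s+1}-g_s\|\le\alpha\|v_s\|$. So Lemma A.1 applies to $(G_s)$ with $\delta_r=C\alpha M$. Its first inequality and (8) give the claim. ∎

**Proof of Theorem 4.4(b).** Write $\tau=\tau_m$ and $\vartheta=\tau^{m-1}/\kappa\le1$. Choose $\alpha=a/\tau$ and $S=\lceil\tau^{m-1}/\alpha\rceil$, where $a$ is a small absolute constant. Then $\tau^{m-1}\le T\le2\tau^{m-1}$, and
$$\eta\le\frac a\tau\log\frac{2\tau^m}{a}+\sqrt{2a^{m-1}}\le\eta_0.$$
By (5), $W\ge\frac23\vartheta(f(y)-f^*)$. Since $\Gamma=0$, each outer loop multiplies the expected gap by at most $1-\vartheta/6$. The total cost is $O((N+S)\vartheta^{-1}\log(1/\epsilon))$. Finally, $N/\vartheta\le N+\kappa\tau$ and $S/\vartheta\le C\kappa\tau$. ∎

**Proof of Theorem 4.4(c).** Keep this notation with $m=4$, but take $\alpha=a/(\tau\log\kappa)$ and $S=\lceil\tau^3/\alpha\rceil$. Then $\alpha\ell\tau\le a(C+\log(1/a))$. So $\eta$, $\alpha\ell$ and $\alpha^3\ell^3T$ can be made uniformly small by decreasing $a$. Lemmas B.2 and B.3 give
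$$\mathbb E\Gamma(x_S)\le C(\alpha^2\ell^2+\alpha^3\ell^3T)(W+\Gamma).$$
For $\Phi(x)=f(x)-f^*+3C_1\Gamma(x)$ and small $a$, we conclude that
$$\mathbb E\Phi(x_S)\le f(y)-f^*-\tfrac18W+2C_1\Gamma\le(1-\vartheta/12)\Phi(y).$$
Initially, $\Phi\le C\kappa(f-f^*)$. Hence $O(\vartheta^{-1}\log(\kappa/\epsilon))$ outer loops suffice, and $S/\vartheta\le C\kappa\tau\log\kappa$. ∎

**Remark B.4.** For the SVRG step $d_s=-\alpha v_s$ we have $\mathcal R_s\le0$, so $\delta_r=C\alpha M$. The same proof with $\alpha=a/\log\kappa$ and $S=\lceil\kappa/\alpha\rceil$ gives $O((N+\kappa\log\kappa)\log(1/\epsilon))$. Thus the reference rule of Algorithm 1 accounts for at most a logarithm.

## Appendix C: Proof of the lower bounds

In C.1 and C.2 we assume $\alpha\le\alpha_0$, a sufficiently small absolute constant, and allow $\|H\|\le2$. We rescale in C.3.

### C.1 The hard problems

Write $x=(\xi,w)\in\mathbb R\times\mathbb R^2$. Given $z_1,\dots,z_N\in\mathbb R^2$ with mean zero and $\frac1N\sum_i\|z_i\|^2=1$, define
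$$f_i(x)=\frac\lambda4\xi^2+\frac14\big\|w+\sqrt\lambda\,\xi z_i\big\|^2,\qquad\text{so that}\qquad f(x)=\frac\lambda2\xi^2+\frac14\|w\|^2.$$
Let $B=\max_i\|z_i\|$. For a mini-batch, let $\bar z$ be the average of its vectors $z_i$, and put $Z=\sqrt b\,\bar z$. Then $\mathbb EZ=0$ and $\mathbb E\|Z\|^2=1$.

**Symmetric data ($m=3,4$).** Take $\lfloor N/2\rfloor$ copies of each of $(\pm B,0)$, and one zero vector if $N$ is odd. Then $B^2\le3/2$ and $\mathbb E\|Z\|^4\le3$.

**Skewed data ($m=5$).** Let $n_0=\lfloor N/(4b)\rfloor$ and $\pi=2n_0/N$, so that $\pi b\in[\frac14,\frac12]$. Put $\zeta^2=1/(\pi(2-\pi))\in[b,8b/3]$. Take $n_0$ copies of each of $\zeta(1-\pi,\pm1)$, which we call special. Let all other vectors equal $\zeta(-\pi,0)$. The two moment conditions hold, and $B^2\le6b$. We claim that
$$\theta:=\mathbb E\frac{Z_1Z_2^2}{\|Z\|^2}\in\Big[\frac1{32},1\Big].$$
If no special vector is drawn, then $Z_2=0$. Otherwise $Z_1>0$. So the integrand is nonnegative. Exactly one special vector is drawn with probability $\pi b(1-\pi)^{b-1}\ge1/8$, and then $|Z_2|\ge Z_1\ge1/2$. This gives the lower bound. The upper bound follows from $\mathbb E\|Z\|\le1$.

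For $u\in\mathbb R^2$, let $J(u)=\begin{pmatrix}0&u^T\\u&0\end{pmatrix}$, which has norm $\|u\|$. Let $\xi_y$ be the first coordinate of the reference iterate. The curvatures and rules are as follows.

| $m$ | $\sqrt\lambda$ | $H$ |
|---|---|---|
| 3 | $\alpha/(4b)$ | $J(\bar z)$ |
| 4 | $\alpha^{3/2}/(128\sqrt b)$ | any symmetric matrix determined by the past and within distance $\alpha$ of $J(u)$ |
| 5 | $\theta\alpha^2/(4\sqrt b)$ | the permutation matrix that exchanges $\xi$ and $w_1$ |

For $m=4$, we use $u=-\operatorname{sign}(\xi_y)\,w/\Vert w\Vert$, with $u=0$ if $w=0$.

Put
$$\beta=B\sqrt\lambda,\qquad\sigma=\tfrac12\sqrt{\lambda/b},\qquad\gamma=\sqrt\alpha\,\sigma.$$
In every case,
$$c(\alpha/b)^{m-1}\le\lambda\le\sigma\le\beta\le\alpha.$$
For $m=5$ we also have $\beta\le\alpha^2$. Each $\nabla^2f_i$ is positive definite with norm at most 1, and $f$ is $\lambda$-strongly convex.

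### C.2 One inner loop

Multiplying both the iterate and the reference by a nonzero real number multiplies $v$ and $d$ by that number. It leaves the rules unchanged. So we may normalize the reference to $y=(-1,w_0)$.

**Lemma C.1 (Overshoot).** *Suppose $\|w_0\|\le6\beta$ and $\alpha\lambda S\ge17$. With probability at least $1-(2/3)^{1/\alpha}$, the last inner iterate satisfies $\xi\ge2$ and $\|w\|\le6\beta\xi$.*

*Proof.* Put $r=\xi+1$, $R=r+1$ and $\varrho=\|w\|/R$. Initially $r=0$ and $R=1$. Call a state *good* if $R\ge1/2$ and $\varrho\le6\beta$. In a good state, $|r|\le R$.

In Steps 1–3, expectations are over one step from a good state. A superscript $+$ marks the new value, and $\Delta$ the increment. Subscripts $\xi$ and $w$ denote blocks of coordinates.

**Step 1: basic estimates.** Let $\omega=\frac1{2b}\sum_{i\in I}(1+\|z_i\|^2)$. The gradient estimate is
$$v_\xi=-\lambda+\lambda\omega r+\tfrac{\sqrt\lambda}{2}\bar z^T(w-w_0),\qquad v_w=\tfrac12w+\sigma rZ.$$
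We have $\mathbb E\omega=1$ and $\operatorname{Var}\omega\le B^2/(4b)\le3/2$. With $U=\|w\|+\sigma R$, it follows that
$$\mathbb Ev_\xi=\lambda(r-1),\qquad\mathbb Ev_\xi^2\le C\lambda^2R^2,\qquad\mathbb E\|v\|^2\le CU^2.\tag{9}$$
For every mini-batch, Lemma 3.2(a) and $\beta\le\alpha$ give
$$|v_\xi|\le C\beta^2R,\qquad\|v\|\le C\beta R,\qquad|d_\xi|\le C\alpha^3R.\tag{10}$$
They also give $\|w^+\|\le(1-\frac\alpha2)\|w\|+\frac12\alpha\beta R+C\alpha^2\beta R$. Therefore $\varrho^+\le(1-\frac\alpha2)\varrho+\alpha\beta$, and
$$\varrho_s\le2\beta+4\beta(1-\alpha/2)^s\tag{11}$$
up to and including the first time at which $R<1/2$. In particular, all states before that time are good.

**Step 2: a potential.** Let $X=(\gamma R,w)$ and $\psi=\|X\|$. Define
$$V=\begin{cases}R&m=3,\\ R+\frac\alpha2\psi&m=4,\\ R+\alpha w_1-\alpha^{7/4}\psi&m=5.\end{cases}$$
Whenever $R>0$ and $\varrho\le6\beta$, we have $0.9R\le V\le1.1R$. Moreover,
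$$|\Delta V|\le C(|d_\xi|+\alpha\|d\|)\le C(\alpha|v_\xi|+\alpha^2\|v\|).$$
By (9) and (10),
$$|\Delta V|\le C\alpha^3R,\qquad\mathbb E(\Delta V)^2\le C\alpha^4(\lambda+\varrho^2)R^2.\tag{12}$$
We will also use the decomposition
$$X^+=X+Y-(0,\tfrac\alpha2w)+\mathcal E,\qquad Y=-(0,\alpha\sigma rZ),\qquad\mathbb E\|\mathcal E\|\le C\alpha^2U.\tag{13}$$
It follows from Lemma 3.2(a) and $\gamma\le\alpha$. Note that $\mathbb EY=0$ and $\|Y\|^2=\alpha\gamma^2r^2\|Z\|^2$.

**Step 3: the drift.** We claim that
$$\mathbb E\Delta V\ge\big(\tfrac14\alpha\lambda+\alpha^2\varrho^2\big)R.\tag{14}$$
For $m=3,4$ we have $\varrho^2\le54\lambda$. In these two cases it suffices to prove $\mathbb E\Delta V\ge\alpha\lambda R/3$.

*Case $m=3$.* By (4),
$$d_\xi=-\alpha v_\xi+\alpha^2\bar z^Tv_w+O\big(\alpha^2|v_\xi|+\alpha^3\|\bar z\|^2\|v\|\big).$$
Since $\mathbb E\|\bar z\|^2=1/b$, the choice of $\lambda$ gives
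$$\alpha^2\,\mathbb E\bar z^Tv_w=\frac{\alpha^2\sqrt\lambda}{2b}\,r=2\alpha\lambda r.$$
By (9) and (10), the expected error is $O(\alpha^2\lambda R+\alpha^3\beta R/b)=O(\alpha^2\lambda R)$. Hence
$$\mathbb E\Delta V\ge\alpha\lambda(1-r)+2\alpha\lambda r-C\alpha^2\lambda R=(1-C\alpha)\alpha\lambda R.$$

*Case $m=4$.* Here $\mathbb E\,u^Tv_w=\|w\|/2$. The allowed perturbation of $H$ changes the right side of (4) by $O(\alpha^3\|v\|)$. Thus
$$\mathbb Ed_\xi\ge\alpha\lambda(1-r)+\tfrac12\alpha^2\|w\|-C\alpha^2\lambda R-C\alpha^3U.\tag{15}$$
Let $Y_\perp$ be the component of $Y$ orthogonal to $X$. The inequality $t-a\ge(t^2-a^2)/(2t)$ for $t>0$ gives
$$\|X+Y\|\ge\psi+\frac{\langle X,Y\rangle}\psi+\frac{\|Y_\perp\|^2}{2\|X+Y\|}.$$
The middle term has mean zero.

Suppose $\|w\|\le\gamma R$. Then $\|Y_\perp\|^2\ge\|Y\|^2/2$ and $\|X+Y\|\le\gamma R(2+\|Z\|)$. By Cauchy–Schwarz,
$$\mathbb E\frac{\|Z\|^2}{2+\|Z\|}\ge\frac1{2+\mathbb E\|Z\|^3}\ge\frac14.$$
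So the last term has mean at least $\alpha\gamma r^2/(16R)$. If instead $\|w\|>\gamma R$, then $\alpha\gamma r^2/(16R)\le\alpha\|w\|/16$. In both situations, (13) yields
$$\mathbb E\Delta\psi\ge\frac{\alpha\gamma r^2}{16R}-\frac9{16}\alpha\|w\|-C\alpha^2U.$$
Add $\alpha/2$ times this inequality to (15). The terms in $\|w\|$ have a nonnegative total for small $\alpha$. Since $\alpha\gamma=64\lambda$ and $\alpha^3\sigma=64\alpha^{3/2}\lambda$,
$$\mathbb E\Delta V\ge\alpha\lambda\Big(1-r+\frac{2r^2}{1+r}\Big)-C\alpha^{3/2}\lambda R.$$
The bracket equals $(1+r^2)/(1+r)$, which is at least $R/2$. This proves the claim.

*Case $m=5$.* The first row of (3) reads
$$d_\xi+\alpha d_{w_1}=-\alpha v_\xi+\alpha\rho d_\xi.$$
Substituting both expansions in (4) on the right gives
$$d_\xi+\alpha d_{w_1}=-\alpha v_\xi+\alpha^3\phi(v)+O\big(\alpha^2|v_\xi|+\alpha^4\|v\|\big),$$
where $\phi(v)=v_{w_1}\,v^THv/\|v\|^2$ and $\phi(0)=0$.

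The function $\phi$ is smooth away from the origin, and $\phi(tv)=t\phi(v)$ for all real $t$. It is therefore globally Lipschitz. Since $v=(0,\sigma rZ)+(v_\xi,w/2)$,
$$\mathbb E\phi(v)=\sigma\theta r+O(\lambda R+\|w\|).$$
The choice of $\lambda$ gives $\alpha^2\sigma\theta=2\lambda$, and hence $\alpha^2\sigma\le64\lambda$. Consequently,
$$\mathbb E\Delta(R+\alpha w_1)\ge\alpha\lambda R-C\alpha^2\lambda R-C\alpha^3\|w\|.\tag{16}$$
Next,
$$\mathbb E\|X+Y-(0,\tfrac\alpha2w)\|^2\le(1-\tfrac\alpha2)\psi^2+\tfrac32\alpha\gamma^2R^2.$$
Apply Jensen's inequality and $\sqrt{\psi^2+t}\le\psi+t/(2\psi)$. With (13) and $\psi\ge\gamma R$, this gives
$$\mathbb E\Delta\psi\le-\tfrac\alpha4\psi+\tfrac34\alpha\gamma R+C\alpha^2U\le-\tfrac\alpha8\|w\|+\alpha\gamma R.$$
Subtract $\alpha^{7/4}$ times this inequality from (16). For small $\alpha$,
$$\mathbb E\Delta V\ge(1-C\alpha^{1/4})\alpha\lambda R+\alpha^3\|w\|.$$
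Since $\varrho\le6\alpha^2$, we have $\alpha^2\varrho^2R\le6\alpha^4\|w\|$. This proves (14).

**Step 4: a supermartingale.** For $|t|\le\alpha/2$, Taylor's theorem gives $(1+t)^{-1/\alpha}\le1-t/\alpha+Ct^2/\alpha^2$. Apply this with $t=\Delta V/V$. By (12) and (14),
$$\mathbb E(V^+/V)^{-1/\alpha}\le1-\frac{\lambda/4+\alpha\varrho^2}{1.1}+C\alpha^2(\lambda+\varrho^2)\le1-\frac\lambda8.$$
Thus $e^{\lambda s/8}V_s^{-1/\alpha}$, stopped when $R$ first falls below $1/2$, is a nonnegative supermartingale. Its initial value is at most $0.9^{-1/\alpha}$.

If it is stopped by time $S$, its final value is at least $0.55^{-1/\alpha}$. The same is true if it is not stopped and $R_S<4$, because $e^{\alpha\lambda S/8}/4.4\ge e^{17/8}/4.4>1/0.55$. By Markov's inequality, these two events have total probability at most $(0.55/0.9)^{1/\alpha}\le(2/3)^{1/\alpha}$.

Outside them, $\xi=R_S-2\ge R_S/2\ge2$. Since $\alpha S\ge17$, inequality (11) gives $\|w\|\le3\beta R_S\le6\beta\xi$. ∎

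### C.3 Proofs of Theorems 4.6 and 4.4(a)

**Proof of Theorem 4.6.** Fix $c_0=\min\{\alpha_0/4,1/48\}$. Given $\alpha\le4$, build the problem and rule of C.1 for the parameter $c_0\alpha$. Then replace $f_i$ by $c_0f_i$, and $H$ by
$$H'=\tfrac18I+c_0H,\qquad\text{so that}\qquad\tfrac1{12}I\preceq H'\preceq\tfrac16I.$$
Since $\alpha\|H'\|<1$, the solution of (2) lies on the boundary. There the term $\frac18I$ adds only a constant to the model. So the new run with parameter $\alpha$ has the same iterates as the old run with parameter $c_0\alpha$.

The new strong convexity constant is $\mu_0=c_0\lambda\ge c(\alpha/b)^{m-1}$. The condition $\alpha\mu_0S\ge17$ is exactly the one in Lemma C.1.

Start at $(-1,0,0)$. After normalization, the conclusion of Lemma C.1 restores its hypothesis for the next loop. Each loop therefore at least doubles $|\xi|$, with conditional probability at least $1-(2/3)^{1/(c_0\alpha)}\ge1-e^{-8/\alpha}$. Finally, $f^*=0$ and $f(x)\ge\mu_0\xi^2/2$, with equality at the start. ∎

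**Proof of Theorem 4.4(a).** Let $(\alpha,b,S,K)$ satisfy Definition 4.3. Clearly $K\ge1$, so the cost is at least $N$. We test the parameters on three problems, always with exact solves.

*First problem.* Take $f_i(x)=x^2/4$ on $\mathbb R$, with $H=1/4$ and $x_{0,0}=1$. If $\alpha>4$, every step maps $x$ to $-x$. Hence $\alpha\le4$.

*Second problem.* Take $f_i(x)=\mu x^2/2$ and $H=\mu$. Since $\alpha\mu\le1/2$, every step multiplies $x$ by $1-\alpha\mu\ge e^{-2\alpha\mu}$. Hence $K\alpha S\ge\frac\kappa4\log(1/\epsilon)$. With $T=\alpha S$ and $t=b/\alpha$,
$$K(N+bS)\ge\frac\kappa4\Big(\frac NT+t\Big)\log\frac1\epsilon.$$
It remains to show that $N/T+t\ge c\tau_m$.

*Third problem.* If $m=5$ and $b>N/4$, then $t>N/16$ and we are done. Otherwise take the problem of Theorem 4.6, for which $\mu_0\ge ct^{1-m}$.

- If $\mu_0<2/\kappa$, then $t\ge c\kappa^{1/(m-1)}$.
- If $\mu_0\ge2/\kappa$, the problem belongs to $\mathsf{Quad}$. We must then have $\mu_0T<17$, since otherwise the expected gap grows by a factor of at least $3^K$. Thus $T\le Ct^{m-1}$, and $N/T+t\ge c(Nt^{1-m}+t)\ge cN^{1/m}$. ∎

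### C.4 Proof of Theorem 4.5

Fix $(\alpha,b,S,K)$. We modify the three problems above so that the prescribed matrices become true Hessians.

Under a deterministic rule, only finitely many iterates can occur in $K$ outer loops. Let $\mathcal P$ consist of these points and the origin, and apply Lemma A.2 with matrices $G_{i,a}$ specified below. Values and gradients on $\mathcal P$ do not change. If the true Hessians reproduce the rule, the iterates and their optimality gaps therefore do not change either.

The second problem already uses its true Hessian. For the first, prescribe $G_{i,a}=1/4$. For small $\varepsilon$, the modified problem is in $\mathsf{Conv}$ because $\mu\le1/8$.

For the third problem, every prescribed matrix will lie between $I/12$ and $I/6$. Each original component Hessian is positive definite with norm at most $c_0$. For small $\varepsilon$, the modified components are thus convex and 1-smooth, and their average is $\mu_0/2$-strongly convex. This suffices, because we used the problem only when $\mu_0\ge2\mu$.

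**(a)** Prescribe $G_{i,a}=\frac18I+c_0J(z_i)$ for all $a$. The mini-batch average is $\frac18I+c_0J(\bar z)$, which is the rule for $m=3$.

**(b)** We want to prescribe, for all $i$, the matrix $H'$ that the rule for $m=4$ uses at $a$. Then the full Hessian and every subsampled Hessian equal $H'$. For this to be well defined, different states must have different iterates. A state here consists of the time, the iterate and the reference. We arrange this using the freedom to perturb $H$.

Process the states in order of time, maintaining two properties: distinct states have distinct iterates, and no state has a zero gradient estimate for any mini-batch. Both hold initially. At a state with iterate $x$ and reference $y$, forbid the following successor points:

- the iterates of all states created so far;
- the origin;
- the points at which some mini-batch gives a zero estimate with reference $y$.

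This set is finite because every mini-batch Hessian of the quadratic problem is positive definite.

For an estimate $v\ne0$, the exact step is nonzero. By (3), it can equal a given vector $d^*\ne0$ only if $Hd^*+v$ is parallel to $d^*$. This confines $H$ to a proper affine subspace of the symmetric matrices. Finitely many such subspaces cannot cover the allowed ball around $J(u)$. We may therefore choose one allowed $H$ that avoids all forbidden successors for all mini-batches.

Successors of the current state that coincide are the same state. If a successor becomes a new reference, its estimate is its full gradient, which is nonzero. Both properties are thus preserved, and the prescription is well defined.

In both parts, the proof of Theorem 4.4(a) now applies unchanged. ∎
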